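# Universal HiPPO: One Recurrent Memory for Optimal Projections under Many Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The HiPPO-LegS theorem of Gu, Dao, Ermon, Rudra and Ré gives an $N$-dimensional ODE whose state is the best polynomial fit of degree less than $N$ to the history of a signal, under the uniform measure. We extend it to an infinite-dimensional class of measures containing all Jacobi measures and power-law decays. Appending $O(\log^2(N/\varepsilon))$ explicit coordinates to LegS yields one ODE whose state determines the projection for all measures in the class at once, through linear readouts. On every input, the error in the projection is at most $\varepsilon$ times the best approximation error. The state size $N+\Theta(\log^2(N/\varepsilon))$ is optimal, even among nonlinear memories that depend continuously on the input. The new memory keeps the timescale equivariance, linear-time updates and gradient decay rate of LegS.

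## 1 Introduction

A recurrent model has to summarize a growing history in a fixed number of coordinates. The HiPPO framework [1] makes this precise: a measure says how much each past time matters, and the summary is the best polynomial approximation under that measure. For the uniform measure on $[0,t]$, its coefficients obey a linear ODE [1, Theorem 2], whose matrix later became a standard initialization for state space models.

Other measures are harder. Differentiating the coefficients usually produces quantities that the state does not contain. Existing extensions change the basis together with the measure [2, 3], or truncate an infinite system [4]. One can also approximate the density by $r$ powers of the time variable and keep $N$ moments for each, but this takes $Nr$ states. Three questions remain:

1. Can the polynomial projection for a general measure be tracked to any accuracy with barely more than $N$ states?
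2. Can the measure be chosen after the signal has been read?
3. How many states are necessary?

We answer these questions for densities on $[0,t]$ that are analytic inside the interval and may have power-type singularities at its ends. The main observation is that the cost of a change of measure is *additive*. Multiplication by such a density moves the polynomials of degree less than $N$ in only $O(\log^2(N/\varepsilon))$ significant new directions. These directions can be chosen independently of the density, and so that the enlarged system is again a closed ODE.

Section 2 defines the problem. Section 3 presents the resulting mechanism, **HiPPO-LegU**, and matching lower bounds. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 The Universal Projection Problem

### 2.1 Problem Setup

An input is a locally bounded measurable function $f:[0,\infty)\to\mathbb R$. Its history at time $t>0$ is $f_t(y)=f(ty)$, $0\le y\le1$. A positive integrable weight $w$ on $(0,1)$ defines the scaled measure $t^{-1}w(x/t)\,dx$ on $[0,t]$ and the norm
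$$\|F\|_w^2=\int_0^1|F|^2w\,dy .$$

Let $\mathcal P_N$ be the polynomials of degree less than $N$, and let $P_0^w,\dots,P_{N-1}^w$ be the orthonormal polynomials of $w$. The HiPPO coefficients and the optimal error are
$$c_n^w(t)=\int_0^1f_tP_n^w\,w\,dy,\qquad \operatorname{opt}_w(t)=\min_{p\in\mathcal P_N}\|f_t-p\|_w .$$
LegS is the case $w=1$. We do not normalize weights, since a constant factor does not change the projection.

### 2.2 Measure Families

Throughout, write
$$s=y(1-y),\qquad \xi=\log\frac y{1-y}.$$
For an integer $K\ge1$, let $\Omega_K$ be the image of the strip $|\operatorname{Im}\xi|<1/K$ under $y=1/(1+e^{-\xi})$. This is a thin lens around $(0,1)$ with corners at $0$ and $1$.

**Definition 1.** For $Q\ge1$, the class $\mathcal W(K,Q)$ consists of the weights that extend holomorphically to $\Omega_K$ and satisfy
$$|w|\le Q|s|^{-1+1/K}\ \text{ on }\Omega_K,\qquad w\ge s^K/Q\ \text{ on }(0,1).$$

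These classes are convex and increase with $K$ and $Q$. They contain the following examples.

- Every **Jacobi** weight $y^\beta(1-y)^\alpha$ with $-1+1/K\le\alpha,\beta\le K$ lies in $\mathcal W(K,1)$. This covers the Chebyshev measure and the fractional measures of [5].
- The **power-law decay** $(1-y+\theta)^{-\gamma}$, with $\gamma>0$ and $0<\theta\le1$, lies in $\mathcal W(1,(2/\theta)^\gamma)$.
- Multiplying by a positive real-analytic function on $[0,1]$ preserves membership, after enlarging $K$ and $Q$.

### 2.3 General Memories

Our lower bounds allow arbitrary nonlinear updates and decoders.

**Definition 2.** A *$d$-state memory* encodes $f|_{[0,1]}$ as a vector in $\mathbb R^d$, continuously with respect to the supremum norm. For $t\ge1$, its output $\hat c^w(t)$ is any function of this vector, $t$, $w$ and $f|_{(1,t]}$. It is *$\varepsilon$-accurate for $w$* if
$$\|\hat c^w(t)-c^w(t)\|\le\varepsilon\|f_t\|_w\qquad\text{for all inputs and all }1\le t\le2 .$$

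This accuracy requirement is weaker than the one we achieve, because $\operatorname{opt}_w(t)\le\|f_t\|_w$.

## 3 HiPPO-LegU: A Universal Scaled Memory

Let $[b;\ell]$ denote the block of integers $b,b+1,\dots,b+\ell-1$. For an integer $k\ge1$, form the list $\Lambda=(\nu_0,\dots,\nu_{d-1})$ by concatenating
$$[0;N+k],\qquad k\text{ copies of }[k;2k],\qquad [2^jk;2k]\ \ (j=1,\dots,k).$$
Repetitions are kept, so $d=N+k+4k^2$. The **HiPPO-LegU** dynamics are
$$\frac d{dt}m(t)=-\frac1tAm(t)+\frac1tBf(t),\tag{1}$$
$$A_{nl}=\begin{cases}(2\nu_n+1)^{1/2}(2\nu_l+1)^{1/2}&n>l\\ \nu_n+1&n=l\\0&n<l\end{cases},\qquad B_n=(2\nu_n+1)^{1/2}.$$
The state $m$ is the unique solution that is bounded as $t\downarrow0$. Its first $N$ coordinates are exactly HiPPO-LegS.

**Theorem 1.** *For each $K$ there is a constant $C_K$ with the following property. Let $N,Q\ge1$, $0<\varepsilon\le\frac12$ and $k\ge C_K\log(NQ/\varepsilon)$. For every $w\in\mathcal W(K,Q)$ there is a matrix $R_w\in\mathbb R^{N\times d}$, with $\|R_w\|\le e^k$, such that for every input and every $t>0$,*
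$$\|R_wm(t)-c^w(t)\|\le\varepsilon\operatorname{opt}_w(t).\tag{2}$$
*Consequently, the polynomial $\hat g=\sum_n(R_wm(t))_nP_n^w$ satisfies*
$$\|f_t-\hat g\|_w^2\le(1+\varepsilon^2)\operatorname{opt}_w(t)^2.\tag{3}$$

The dynamics do not involve $w$, so the weight may vary with time or depend on the input. For the smallest admissible $k$, the dimension is $N+O_K(\log^2(NQ/\varepsilon))$ and the readout norm is polynomial in $NQ/\varepsilon$.

**Optimal state size.** Two separate obstructions force the extra coordinates. One comes from high accuracy under a single measure, and the other from serving more than one measure.

**Theorem 2.**

*(a) Let $w=y^\beta(1-y)^\alpha$ with $-1<\alpha<0$ and $\beta>-1$. There are $c,C>0$, depending only on $\alpha,\beta$, such that for $0<\varepsilon\le(2N)^{-C}$, every memory that is $\varepsilon$-accurate for $w$ has*
$$d\ge N+c\log^2(1/\varepsilon).$$

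*(b) There is an absolute $c>0$ such that, for all sufficiently large $N$, there are $w_0,w_1\in\mathcal W(4,3)$ for which every memory that is $\frac1{20}$-accurate for both has*
$$d\ge N+c\log^2N.$$

By (a), no finite-dimensional memory is exact even for the Chebyshev measure alone. The tolerance in Theorem 1 therefore cannot be removed.

**Corollary 3.** *Fix $K\ge4$ and $Q\ge3$. There is $\varepsilon_0>0$ such that, uniformly in $N\ge1$ and $0<\varepsilon\le\varepsilon_0$, the least dimension of a memory that is $\varepsilon$-accurate for all of $\mathcal W(K,Q)$ is*
$$N+\Theta\big(\log^2(N/\varepsilon)\big).$$

**Timescale robustness, efficiency and gradient flow.** The structural properties proved for LegS in [1] carry over.

**Proposition 4.**

1. *For $a>0$, the input $f(a\,\cdot)$ produces the state $m(a\,\cdot)$.*
2. *One step of any generalized bilinear discretization of (1) takes $O(d)$ operations.*
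3. *We have $\|m(t)\|\le\|f_t\|_{L^2(0,1)}$. For fixed $N,k$ and $0<t_0<t_1$, we have $\|\partial m(t_1)/\partial f(t_0)\|=\Theta(1/t_1)$.*
4. *If $f$ equals the constant $u_j$ on $[t_j,t_{j+1})$ and $\rho=t_j/t_{j+1}>0$, then*
$$m(t_{j+1})=\rho^Am(t_j)+A^{-1}(I-\rho^A)Bu_j .$$

The recurrence in part 4 is exact, so Theorem 1 applies to it. The schemes in part 2 add a discretization error, which we do not analyze.

**Nonanalytic measures.** Suppose $|v/w-1|\le\delta<1$ for some $w\in\mathcal W(K,Q)$. Comparing norms in (3) gives
$$\|f_t-\hat g\|_v^2\le\frac{1+\delta}{1-\delta}(1+\varepsilon^2)\operatorname{opt}_v(t)^2 .$$
By the Weierstrass theorem, this applies whenever $v$ is a Jacobi weight times a positive continuous function on $[0,1]$. For each such $v$, any fixed approximation factor greater than $1$ is attained with $N+O(\log^2(2N))$ states.

## 4 Conclusion

A squared-logarithmic number of extra coordinates turns LegS into a memory for a whole class of scaled measures, and this number is optimal up to a constant factor. The results are theoretical, and the constants have not been optimized. They do not cover the translated measures LegT and LagT.

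## A Related Work

### A.1 Extensions of HiPPO

**General measures and bases.** The arbitrary-measure theorem of [2] tilts the basis by the density. This cancels the weight in the memory kernel, so the state is different from the weighted polynomial projection $c^w$. The time warping and tilting of [3] also change the approximating space. SaFARi [4] treats general frames under uniform measures and studies the error caused by truncation. We keep the space $\mathcal P_N$ fixed and approximate the true projection for each weight.

**Fractional measures.** FRACTAL [5] proposes the weights $(1-y)^\alpha$, $-1<\alpha<0$, and states an exact $N$-dimensional ODE for their coefficients. Theorem 2(a) shows that such an ODE cannot be exact on all inputs. Indeed, the matrix in [5] has eigenvalues $1,\dots,N$, so its kernels are polynomials, whereas the kernels $P_n^ww$ are unbounded. Theorem 1 gives a guarantee for these measures.

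**Queries chosen afterwards.** Choosing a decay function at query time is a known idea for streaming sums [9]. Multiscale HiPPO [8] represents a range of timescales with $N\times M$ states, using $M$ basis functions in the scale variable.

### A.2 State Complexity

Zhou, Gao and Li [6] characterize the minimal *exact* augmentation of a discrete linear memory by a rank condition. Song [7] obtains a $\Theta(\log^2(1/\varepsilon))$ state law for forecasting with one algebraically decaying kernel, which is the closest precedent for our rate. Our problem has $N$ kernels for each weight, and the issue is to determine the excess over $N$.

### A.3 Approximation Theory

The kernels of (1) are Müntz–Legendre functions [10], and their triangular realization is that of the Takenaka–Malmquist basis [11]. Geometric spacing and root-exponential rates go back to Newman [12]. The lens and its strip coordinate are standard in sinc approximation [13], and mixtures of powers are approximated in [14]. The use of Borsuk's theorem against continuous encoders follows [15]. The main new ingredients are Lemma 7, which makes the overhead additive, and the test spaces in Appendix D.

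## B Technical Preliminaries

Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $(0,1)$ unless a function has another stated domain.

### B.1 The Lens and Polynomial Inequalities

If $\xi=\sigma+i\eta$ with $|\eta|<1$, then $\operatorname{Re}(1/s)=2+2\cosh\sigma\cos\eta\ge2+\cosh\sigma$. Hence
$$\operatorname{Re}s>0,\qquad |s|\le\min(1,2e^{-|\sigma|}).\tag{4}$$
Also, $y$ and $1-y$ have positive real part and modulus at most $1$. This verifies the examples in Section 2.2.

Markov's inequality states that $\|p'\|_\infty\le2N^2\|p\|_\infty$ for $p\in\mathcal P_N$.

**Lemma 5.** *For $w\in\mathcal W(K,Q)$ and $p\in\mathcal P_N$, we have $\|p\|_\infty\le CQ^{1/2}N^{K+1}\|p\|_w$, where $C$ depends only on $K$.*

*Proof.* By Markov's inequality, $|p|\ge\frac12\|p\|_\infty$ on a subinterval of $[0,1]$ of length $1/(4N^2)$. On its middle half, $s\ge1/(32N^2)$. Integrate $|p|^2s^K/Q$ over that half. ∎

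### B.2 The Mellin Transform

Define
$$\hat h(z)=\int_0^1h(y)y^{z-1/2}\,dy .$$
By the Paley–Wiener theorem, this is a unitary map from $L^2(0,1)$ onto the Hardy space $H^2$ of the half-plane $\operatorname{Re}z>0$, with squared norm $\frac1{2\pi}\int|\hat h(i\tau)|^2d\tau$. Every $H\in H^2$ satisfies
$$|H(z)|\le(2\operatorname{Re}z)^{-1/2}\|H\|.\tag{5}$$

For $\lambda>0$, the function $1/(z+\lambda)$ is the reproducing kernel at $\lambda$. The Blaschke factor
$$b_\lambda(z)=\frac{z-\lambda}{z+\lambda}$$
has modulus $1$ on the imaginary axis and at most $1$ to its right. If $H(\lambda)=0$, then $H/b_\lambda$ lies in $H^2$ and has the same norm as $H$.

## C Derivation of HiPPO-LegU

### C.1 Basis and Coefficient Dynamics

Let $\mathcal M$ be the span of the functions $y^\nu\log^ry$, where $\nu$ occurs in $\Lambda$ and $r\ge0$ is less than its multiplicity. Put $L(y)=y^{A-I}B$.

**Lemma 6** (cf. [10, 11]). *The components $L_n$ form an orthonormal basis of $\mathcal M$, the first $N$ of them span $\mathcal P_N$, and*
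$$m(t)=\int_0^1f_t(y)L(y)\,dy.\tag{6}$$

*Proof.* Let $\lambda_n=\nu_n+\frac12$, so that $B_n^2=2\lambda_n$. Integration gives $(A+(z-\frac12)I)\hat L=B$, that is,
$$(z+\lambda_n)\hat L_n=B_n\Big(1-\sum_{l<n}B_l\hat L_l\Big).$$
Since $b_\lambda=1-2\lambda/(z+\lambda)$, induction yields
$$\hat L_n(z)=\frac{B_n}{z+\lambda_n}\prod_{l<n}b_{\lambda_l}(z).\tag{7}$$

These functions have norm $1$. For $l<n$, cancel the common Blaschke factors in $\langle\hat L_n,\hat L_l\rangle$. What remains pairs a function vanishing at $\lambda_l$ with the reproducing kernel at $\lambda_l$, so it is zero. Partial fractions and a dimension count give the claims about spans.

The right side of (6) equals $t^{-A}\int_0^tx^{A-I}Bf(x)\,dx$. It solves (1) almost everywhere and is bounded near $0$. Any other solution differs from it by $t^{-A}v$, which is unbounded unless $v=0$. ∎

Thus the state determines $\int f_t\kappa$ for every $\kappa\in\mathcal M$. It remains to approximate the kernels $pw$, $p\in\mathcal P_N$, by elements of $\mathcal M$.

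Remove the last $k$ entries from each block of $\Lambda$. This leaves $[0;N]$, $k$ copies of $[k;k]$, and the blocks $[2^jk;k]$. Let $\mathcal M_0$ be the corresponding space. Whenever a shortened block contains $\nu$, the original block contains $\nu,\dots,\nu+k$. Therefore
$$y^j\mathcal M_0\subseteq\mathcal M\qquad(0\le j\le k).\tag{8}$$
Write $\operatorname{dist}(F)$ for the $L^2(0,1)$ distance from $F$ to $\mathcal M_0$, allowing complex coefficients. This is a seminorm.

### C.2 Multiplication by a Power

**Lemma 7.** *There is an absolute constant $C$ such that, for all $p\in\mathcal P_N$ and all $a=u+i\tau$ with $u\ge1$ and $|\tau|\le k$,*
$$\operatorname{dist}(y^ap)\le CNe^{5|\tau|-k/22}\|p\|_2 .$$

*Proof.* Assume $\|p\|_2=1$. By duality, it suffices to bound $\int hy^ap$ for a unit vector $h$ annihilating $\mathcal M_0$. The transform $\hat h$ vanishes at $\nu+\frac12$, with multiplicity, for each exponent $\nu$ of $\mathcal M_0$. Hence
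$$\hat h=\Theta_1\Theta_2H,\qquad \|H\|=1,\qquad \Theta_1=\prod_{n<N}b_{n+1/2},$$
where $\Theta_2$ is the product of the $2k^2$ factors from the other shortened blocks.

If $p=\sum p_ny^n$, then
$$\int_0^1hy^ap\,dy=\sum_np_n\hat h(a+n+\tfrac12),\qquad \hat p(-z)=-\sum_n\frac{p_n}{z-n-\frac12}.$$
Let $\Gamma$ be the boundary of the region
$$\operatorname{Re}z\ge0,\qquad|\operatorname{Im}z|\le\operatorname{Re}z+u+2k .$$
It consists of a vertical segment and two rays. By (5), $\hat p(-z)\hat h(z+a)=O(|z|^{-3/2})$ at infinity in this region. The residue theorem gives
$$\Big|\int_0^1hy^ap\,dy\Big|\le\frac1{2\pi}\int_\Gamma|\Theta_1(z)\hat p(-z)|\,\Big|\frac{\Theta_1(z+a)}{\Theta_1(z)}\Big|\,|(\Theta_2H)(z+a)|\,|dz|.\tag{9}$$
We bound the three factors in turn.

**The polynomial factor.** By (7) and $b_\lambda(-z)=1/b_\lambda(z)$, for $n<N$ we have
$$\Theta_1(z)\hat L_n(-z)=-\frac{\sqrt{2n+1}}{z+n+\frac12}\prod_{n<l<N}b_{l+1/2}(z).$$
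Expand $p$ in the $L_n$ and apply Cauchy–Schwarz with $\sum_{n<N}(2n+1)=N^2$. This gives
$$|\Theta_1(z)\hat p(-z)|\le N/|z+\tfrac12|\qquad(\operatorname{Re}z\ge0).\tag{10}$$

**The ratio.** We claim that, whatever the value of $N$,
$$|\Theta_1(z+a)|\le e^{5|\tau|}|\Theta_1(z)|\qquad(z\in\Gamma).\tag{11}$$
This is immediate on the vertical segment, where $|\Theta_1(z)|=1$. On the rays, write $z=X+iY$ with $|Y|=X+u+2k$. Then
$$|b_\lambda(X+iY)|^2=\frac{1-q(X)}{1+q(X)},\qquad q(X)=\frac{2\lambda X}{X^2+Y^2+\lambda^2}.$$
The inequality $q(X+u)\ge q(X)$ is equivalent to $X(X+u)\le Y^2+\lambda^2$, which holds here. So $|\Theta_1(z+u)|\le|\Theta_1(z)|$.

On the vertical segment from $z+u$ to $z+a$, every point $\zeta=X'+iY'$ has $|Y'|\ge1$. Moreover,
$$\big|\partial_{Y'}\log|b_\lambda(\zeta)|\big|=\Big|\frac{Y'}{|\zeta-\lambda|^2}-\frac{Y'}{|\zeta+\lambda|^2}\Big|\le\frac{|Y'|}{(X'-\lambda)^2+Y'^2}.$$
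The right side is unimodal in $\lambda$. Its sum over half-integers is at most its maximum plus its integral, hence at most $1+\pi<5$. Integrating along the segment proves (11).

**The added exponents.** For $z\in\Gamma$, now write $\zeta=z+a=X+iY$. Then $X\ge1$ and $|Y|\le X+3k$. We use
$$|b_\lambda(\zeta)|\le\exp\big(-2\lambda X/|\zeta+\lambda|^2\big)$$
and distinguish three cases.

- If $X\le2k$, there are $k^2$ factors of $\Theta_2$ with $\lambda\in[k,2k]$. For these, $|\zeta+\lambda|^2\le41k^2$. So $|\Theta_2(\zeta)|\le e^{-2k/41}$.
- If $b\le X\le2b$ with $b=2^jk$ and $1\le j\le k$, there are $k$ factors with $\lambda\in[b,2b]$. For these, $|\zeta+\lambda|^2\le41b^2$. Again $|\Theta_2(\zeta)|\le e^{-2k/41}$.
- If $X\ge2^{k+1}k$, then $|\Theta_2(\zeta)|\le1$ and $X^{-1/4}\le2^{-k/4}$.

Together with (5), each case gives
$$|(\Theta_2H)(\zeta)|\le e^{-k/21}X^{-1/4}.\tag{12}$$

Insert (10)–(12) into (9). The remaining integral is
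$$\int_\Gamma\frac{|dz|}{|z+\frac12|(\operatorname{Re}z+u)^{1/4}}\le Cu^{-1/4}\log(2+u+2k)+C\int_0^\infty\frac{dr}{(1+r)^{5/4}}\le C\log(2+k),$$
uniformly in $u\ge1$. Finally, $\log(2+k)e^{-k/21}\le Ce^{-k/22}$. ∎

### C.3 Multiplication by a Weight

From here to the end of Appendix C, constants depend only on $K$.

**Lemma 8.** *Let $w\in\mathcal W(K,Q)$ and $k\ge2K$. There is a real linear map $p\mapsto\kappa_p$ from $\mathcal P_N$ to $\mathcal M$ such that*
$$\|\kappa_p-pw\|_{1/w}\le\Delta\|p\|_w,\qquad \Delta=CQ^2N^{K+2}\exp\Big(-\frac k{800K^2(K+4)}\Big),$$
*and $\|\kappa_p\|_2\le CQ^{3/2}N^{K+1}e^{k/400}\|p\|_w$.*

*Proof.* **Cutoff.** Set
$$E=e^{-k/(400K)},\qquad\delta=E^{1/(K+4)},\qquad\chi=\Big(\frac s{s+\delta}\Big)^{K+3},\qquad\varphi=\frac{w\chi}{s^K}.$$
Regard $\varphi/s=ws^2/(s+\delta)^{K+3}$ as a function of $\xi$. By (4), it is holomorphic for $|\operatorname{Im}\xi|<1/K$ and bounded there by $2Q\delta^{-K-3}e^{-|\operatorname{Re}\xi|}$. Shifting the contour in its Fourier transform, and then inverting, gives
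$$\varphi(y)=\int_{\mathbb R}\Psi(\tau)\,y^{1+i\tau}(1-y)^{1-i\tau}\,d\tau,\qquad|\Psi(\tau)|\le CQ\delta^{-K-3}e^{-|\tau|/K}.\tag{13}$$

**Expansion in powers.** Write $(1-y)^{1-i\tau}=\sum_{j\ge0}a_jy^j$. Then $a_0=1$, $|a_1|=\sqrt{1+\tau^2}$, and for $j\ge2$,
$$|a_j|=\frac{|\tau|\sqrt{1+\tau^2}}{j(j-1)}\prod_{l=1}^{j-2}\Big(1+\frac{\tau^2}{l^2}\Big)^{1/2}.$$
Since $\prod_{l\ge1}(1+\tau^2/l^2)=\sinh(\pi\tau)/(\pi\tau)$, we get $\sum_j|a_j|\le Ce^{2|\tau|}$. Apply Lemma 7 with $a=1+j+i\tau$ and sum over $j$. For $|\tau|\le k/400$,
$$\operatorname{dist}\big(p\,y^{1+i\tau}(1-y)^{1-i\tau}\big)\le CNe^{7|\tau|-k/22}\|p\|_2\le CNe^{-k/400}\|p\|_2 .$$
For all other $\tau$, use the trivial bound $\|p\|_2$. Integrating against (13) yields
$$\operatorname{dist}(p\varphi)\le CQN\delta^{-K-3}E\|p\|_2=CQN\delta\|p\|_2.\tag{14}$$

**Weighted error.** Let $\kappa_p^0$ be the orthogonal projection of $p\varphi$ onto $\mathcal M_0$, and put $\kappa_p=s^K\kappa_p^0$. This function is real for real $p$, and it belongs to $\mathcal M$ by (8). Because $s^{2K}/w\le Q$, inequality (14) gives
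$$\|\kappa_p-pw\chi\|_{1/w}\le CQ^{3/2}N\delta\|p\|_\infty .$$

On $(0,1)$ we have $0\le1-\chi\le\min(1,(K+3)\delta/s)$. Splitting the integral at $s=\delta$ gives
$$\|pw(1-\chi)\|_{1/w}^2\le Q\|p\|_\infty^2\int_0^1s^{-1+1/K}(1-\chi)^2dy\le CQ\delta^{1/K}\|p\|_\infty^2 .$$
The triangle inequality and Lemma 5 prove the first claim. The second follows from Lemma 5 and
$$\|\kappa_p\|_2\le\|p\varphi\|_2\le Q\delta^{-K-3}\|p\|_\infty\le Qe^{k/400}\|p\|_\infty .\qquad∎$$

### C.4 Reconstruction

*Proof of Theorem 1.* Take $C_K$ large enough that $k\ge2K$ and $\Delta\le\varepsilon/2$. For bounded $F$, define vectors $SF,\tilde SF\in\mathbb R^N$ by
$$(SF)_n=\int_0^1FP_n^ww\,dy,\qquad(\tilde SF)_n=\int_0^1F\kappa_{P_n^w}\,dy .$$
For a unit vector $v$, the polynomial $p=\sum v_nP_n^w$ has $\|p\|_w=1$, and
$$v\cdot(\tilde SF-SF)=\int_0^1F(\kappa_p-pw)\,dy .$$
Cauchy–Schwarz and Lemma 8 therefore give
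$$\|\tilde SF-SF\|\le\Delta\|F\|_w.\tag{15}$$

Let $G$ be the matrix of $\tilde S|_{\mathcal P_N}$ in the basis $P_n^w$. By (15), $\|G-I\|\le\Delta$, so $\|G^{-1}\|\le2$. By Lemma 6, $\tilde Sf_t=\tilde Rm(t)$, where $\tilde R_{nl}=\int\kappa_{P_n^w}L_l$. Define
$$R_w=G^{-1}\tilde R .$$

Let $g$ be the projection of $f_t$ onto $\mathcal P_N$ in $L^2(w)$. Then $G^{-1}\tilde Sg=c^w(t)$ and $S(f_t-g)=0$. Hence, by (15),
$$\|R_wm(t)-c^w(t)\|=\|G^{-1}\tilde S(f_t-g)\|\le2\Delta\|f_t-g\|_w .$$
This proves (2), and (3) follows from the Pythagorean theorem.

Finally, $\|\tilde R\|=\sup_{\|p\|_w=1}\|\kappa_p\|_2$. After increasing $C_K$ if necessary, Lemma 8 gives $\|R_w\|\le e^k$. ∎

## D HiPPO-LegU Theoretical Properties

### D.1 Indistinguishable Inputs

**Lemma 9.** *Suppose a $d$-state memory is $\varepsilon$-accurate for a set of weights. Let $V$ be a real vector space of bounded measurable functions on $[0,1]$ with $\dim V>d$. Then some nonzero $F\in V$, extended by zero to an input $f$, satisfies*
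$$\|c^w(t)\|\le\varepsilon\|f_t\|_w$$
*for all those weights and all $1\le t\le2$.*

*Proof.* By the Borsuk–Ulam theorem, a continuous map from the unit sphere of a $(d+1)$-dimensional space to $\mathbb R^d$ takes the same value at some pair $\pm F$. Apply this to the encoder. The inputs $\pm f$ then give the same outputs, which lie within $\varepsilon\|f_t\|_w$ of both $c^w(t)$ and $-c^w(t)$. The triangle inequality finishes the proof. ∎

The conclusion is unchanged by rescaling $F$.

### D.2 One Measure at High Accuracy

*Proof of Theorem 2(a).* Constants here depend only on $\alpha,\beta$. Let $k\ge\max(2,\log N)$ be an integer, unrelated to the parameter of LegU. Put $\delta=1/(2N^2)$.

**Test space.** Consider functions $\gamma$ on $\mathbb R$ that vanish outside $[\log\delta-k,\log\delta]$ and, on that interval, are linear combinations of
$$\sin\big(\pi j(\log\delta-\sigma)/k\big),\qquad1\le j\le k^2 .$$
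They belong to $H^1(\mathbb R)$ and satisfy $\|\gamma'\|_2\le\pi k\|\gamma\|_2$ and $\|\gamma\|_\infty\le\sqrt{2k}\|\gamma\|_2$. Define
$$g(v)=v^{-1-\alpha/2}\gamma(\log v),\qquad h(x)=x^{-\beta}g(1-x),$$
with value zero outside the corresponding supports. The support of $g$ lies in $[e^{-4k},\delta]$, so $\|g\|_\infty+\|h\|_\infty\le e^{Ck}\|\gamma\|_2$. Impose the $k$ linear conditions
$$\int_0^1h(x)(1-x)^jw(x)\,dx=0\qquad(0\le j<k).\tag{16}$$

Since $h$ vanishes on $[0,\frac12)$, the functions $F=p+h$ with $p\in\mathcal P_N$ form a space of dimension at least $N+k^2-k$. Suppose $d<N+k^2-k$. Take $F$ from Lemma 9, scaled so that $\|p\|_\infty+\|\gamma\|_2=1$. Then
$$\|c^w(t)\|\le\varepsilon e^{Ck}\qquad(1\le t\le2).\tag{17}$$

**The polynomial part is small.** Let $\tilde p\in\mathcal P_N$. By Markov's inequality, its Taylor polynomial of degree $k-1$ at $1$ has error at most $\|\tilde p\|_\infty/k!$ on $[1-\delta,1]$. Using (16), Lemma 5 and $N\le e^k$, we obtain
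$$\Big|\int_0^1h\tilde pw\,dx\Big|\le\frac{e^{Ck}}{k!}\|\tilde p\|_w .$$
So the projection of $h$ onto $\mathcal P_N$ has norm at most $e^{Ck}/k!$. Now (17) at $t=1$ and Lemma 5 give
$$\|p\|_\infty\le e^{Ck}(\varepsilon+1/k!).\tag{18}$$

**The other part is small.** At time $t=1+r$ with $0<r\le1$, the coefficient $c_0^w(t)$ is a fixed nonzero multiple of
$$t^{-1-\alpha-\beta}\int_0^1F(x)x^\beta(1+r-x)^\alpha dx .$$
Since $\alpha<0$, the contribution of $p$ is at most $C\|p\|_\infty$. By (17) and (18),
$$\Big|\int g(v)(r+v)^\alpha dv\Big|\le e^{Ck}(\varepsilon+1/k!).$$
Multiplying by $g(r)$ and integrating gives
$$\mathcal I:=\iint g(r)g(v)(r+v)^\alpha\,dr\,dv\le e^{Ck}(\varepsilon+1/k!).\tag{19}$$

In logarithmic variables,
$$\mathcal I=\iint\gamma(\sigma)\gamma(\sigma')\Big(2\cosh\frac{\sigma-\sigma'}2\Big)^\alpha d\sigma\,d\sigma' .$$
Euler's beta integral shows that the Fourier transform of this convolution kernel is
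$$\frac{|\Gamma(-\alpha/2+i\tau)|^2}{\Gamma(-\alpha)}\ge ce^{-4|\tau|}.$$
The inequality follows from Stirling's formula and the absence of zeros of the gamma function. Since $\|\gamma'\|_2\le\pi k\|\gamma\|_2$, at least three quarters of the Fourier energy of $\gamma$ lies in $|\tau|\le2\pi k$. Thus $\mathcal I\ge e^{-Ck}\|\gamma\|_2^2$.

Combining this with (18), (19) and the normalization, we find a constant $C_1\ge1$ such that
$$\tfrac14\le\|p\|_\infty+\|\gamma\|_2^2\le e^{C_1k}(\varepsilon+1/k!).$$
This is impossible if $\varepsilon\le e^{-2C_1k}$ and $k$ is at least some constant $k_0$.

Choose $k=\lfloor\log(1/\varepsilon)/(2C_1)\rfloor$. When $\varepsilon\le(2N)^{-C}$ with $C$ large enough, we have $k\ge\max(2,k_0,\log N)$. Therefore $d\ge N+k^2-k$. ∎

### D.3 Two Measures at Constant Accuracy

*Proof of Theorem 2(b).* Let $w_0=s^{-1/2}\in\mathcal W(4,3)$, and substitute $y=\sin^2(\theta/2)$ with $0<\theta<\pi$. Then $w_0\,dy=d\theta$, and $\mathcal P_N$ is spanned by $\cos n\theta$, $0\le n<N$. In this proof, $\|\cdot\|$ is the norm of $L^2(d\theta)$ and $\Pi$ is the orthogonal projection onto $\mathcal P_N$.

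**The second weight.** Put $\ell=\lfloor\frac14\log N\rfloor$, $J=\lfloor\ell/6\rfloor$ and $M=J\ell$. With $z=e^{i\theta}$ and $r_j=(1-e^{-j})/(1+e^{-j})$, define
$$\Theta(z)=\prod_{j=\ell+1}^{2\ell}\Big(\frac{z-r_j}{1-r_jz}\Big)^J,\qquad b=\tfrac12(\Theta+\Theta^{-1}),\qquad w_1=w_0(1+\tfrac12b).$$
For real $\theta$, we have $b=\operatorname{Re}\Theta\in[-1,1]$. Hence $1\le\frac12w_0\le w_1\le\frac32w_0$.

To bound $w_1$ on $\Omega_4$, let $T=\tan(\theta/2)=e^{\xi/2}$ and $\sigma=\operatorname{Re}\xi$. Then
$$\frac{z-r_j}{1-r_jz}=\frac{e^{-j}+iT}{e^{-j}-iT}.$$
Since $|\arg T|<\frac18$, this factor is holomorphic and nonzero on $\Omega_4$. Its squared modulus is $(1-\varrho)/(1+\varrho)$, where
$$|\varrho|=\frac{2e^{-j}|\operatorname{Im}T|}{e^{-2j}+|T|^2}\le\tfrac14e^{-|\sigma/2+j|}.$$
It follows that
$$\big|\log|\Theta|\big|\le\frac J2\sum_{j=\ell+1}^{2\ell}e^{-|\sigma/2+j|}.$$

If $\sigma\ge-\ell$, this is at most $\frac J2e^{-\ell/2}\le1$. If $\sigma<-\ell$, it is at most $\frac32J\le|\sigma|/4$. By (4), $|b|\le4|s|^{-1/4}$, and so $|w_1|\le3|s|^{-3/4}$. Thus $w_1\in\mathcal W(4,3)$.

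**Test space.** For a real polynomial $a$ of degree less than $M$, let
$$q(z)=\frac{a(z)}{\prod_j(1-r_jz)^J}=\sum_{n\ge0}q_nz^n,\qquad g=\operatorname{Re}(z^Nq)=\sum_{n\ge0}q_n\cos(N+n)\theta .$$
These functions $g$ form an $M$-dimensional space orthogonal to $\mathcal P_N$. Writing $U^2=\sum q_n^2$, we have $\|g\|^2=\frac\pi2U^2$. We claim that for large $N$,
$$\|\Pi(bg)\|\ge\tfrac13\|g\|.\tag{20}$$

The function $v=q/\Theta=a/\prod_j(z-r_j)^J$ has an expansion $\sum_{n\ge1}v_nz^{-n}$ for $|z|>\max_jr_j$. Its coefficients are real, and $\sum v_n^2=U^2$ because $|\Theta|=1$ on the unit circle. On that circle,
$$bg=\tfrac12\operatorname{Re}(z^Nq\Theta)+\tfrac12\sum_{n\ge1}v_n\cos(N-n)\theta .$$
The first term is orthogonal to $\mathcal P_N$. The terms of the sum with $n<N$ lie in $\mathcal P_N$.

To bound the other terms, put $\rho=1-e^{-2\ell}$. For large $N$,
$$1-\rho\ge N^{-1/2},\qquad\rho-r_j\ge\tfrac12N^{-1/2}.$$
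On $|z|=\rho$ we therefore have $|q|\le N^{1/4}U$ and $|\Theta^{-1}|\le(4\sqrt N)^M$. Parseval's identity on this circle gives
$$\Big(\sum_{n\ge N}v_n^2\Big)^{1/2}\le\rho^N\max_{|z|=\rho}|v|\le e^{-\sqrt N}(4\sqrt N)^{M+1}U=o(1)\,U,$$
since $M=O(\log^2N)$. Hence $\|\Pi(bg)\|\ge(\frac12-o(1))\|g\|$ uniformly in $g$, proving (20).

**Contradiction.** Suppose $d<N+M$, and put $\varepsilon=\frac1{20}$. Lemma 9 gives a nonzero $F=p+g$ with $p\in\mathcal P_N$. Its conclusion for $w_0$ at $t=1$ reads $\|p\|\le\varepsilon\|F\|$. For $w_1$ and any $\tilde p\in\mathcal P_N$, it gives
$$\Big|\int_0^\pi F\tilde p\,(1+\tfrac12b)\,d\theta\Big|\le\varepsilon\|F\|_{w_1}\|\tilde p\|_{w_1}\le\tfrac32\varepsilon\|F\|\|\tilde p\| .$$
Thus $\|\Pi(bF)\|\le5\varepsilon\|F\|$, and so $\|\Pi(bg)\|\le6\varepsilon\|F\|$. By (20),
$$\|F\|\le\|p\|+\|g\|\le19\varepsilon\|F\|,$$
a contradiction. Therefore $d\ge N+\ell\lfloor\ell/6\rfloor$. ∎

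### D.4 Optimal State Size

*Proof of Corollary 3.* Theorem 1 gives the upper bound. For the lower bound, let $C$ be the constant in Theorem 2(a) for the Chebyshev weight, enlarged so that $C\ge1$.

If $\varepsilon\le(2N)^{-C}$, part (a) applies, and $\log(N/\varepsilon)\le2\log(1/\varepsilon)$.

Otherwise $(2N)^C>1/\varepsilon\ge1/\varepsilon_0$. For sufficiently small $\varepsilon_0\le\frac1{20}$, this makes $N$ large enough for part (b), and $\log(N/\varepsilon)=O(\log N)$. ∎

### D.5 Timescale, Speed and Gradients

*Proof of Proposition 4.* Part 1 follows directly from (6).

For part 2, observe that
$$(Av)_n=(\nu_n+1)v_n+B_n\sum_{l<n}B_lv_l .$$
One running sum computes $Av$. The same running sum solves $(I+\delta A)v=v'$ by forward substitution for any $\delta\ge0$. A generalized bilinear step consists of one such product and one such solve.

For part 3, the bound on $m$ is Bessel's inequality. By (6), the derivative kernel is $t_1^{-1}L(t_0/t_1)$. Its norm is at least $1/t_1$ because $L_0=1$. Every $L_n$ is bounded on $(0,1]$, since the exponent $0$ occurs once in $\Lambda$ and all other exponents are positive. This gives the upper bound.

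Part 4 follows by splitting the integral (6) at $y=\rho$. ∎
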